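# Best-of-Both-Worlds Multi-Play Semi-Bandits with Optimal Dependence on the Number of Plays

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-play combinatorial semi-bandit (MP-CSB) problem, an action is a non-negative integer vector, and every play of an arm returns its own loss. In the existing best-of-both-worlds bounds, the gap-dependent term grows at least linearly with the number of plays. We give an algorithm for which this growth is logarithmic on every integer program with a fixed constraint matrix, including optimal transport and knapsack problems. If arm $i$ can be played $n_i$ times, the algorithm also has first-order adversarial regret with the factor $\sum_i n_i$ in place of $\sum_i n_i^2$. It adapts to quadratic variation, path length and corruption. For allocating $n$ units among $d$ arms, we prove a matching lower bound: among algorithms with $\tilde O(\sqrt T)$ adversarial regret, the optimal coefficient of $\log T$ in the stochastic regime is $\Theta(dn+\log(2n)\sum_i\sigma_i^2/\Delta_i)$, where the sum is over suboptimal arms.

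## 1 Introduction

Combinatorial semi-bandits model repeated decisions in which a player selects several arms and sees the loss of each. A best-of-both-worlds (BOBW) algorithm has $O(\log T)$ regret on stochastic losses and $\tilde O(\sqrt T)$ regret on adversarial losses, without knowing which it faces (Zimmert et al., 2019; Ito, 2021; Tsuchiya et al., 2023).

Nakamura, Kuroki and Chen (2025) introduced MP-CSB to cover integer decisions, such as the number of trucks on a road. The stochastic bound stated for their BOBW algorithm, GenLBINFV, multiplies each variance-to-gap ratio $\sigma_i^2/\Delta_i$ by a factor that grows linearly with the number of trucks. Treating each play as a separate binary arm has the same drawback.

In this paper, we show that the right growth is logarithmic. The simplest example is the allocation of $n$ units among $d$ arms. Earlier bounds charge at least $n+n\sigma_i^2/\Delta_i$, times $\log T$, for a suboptimal arm $i$. We reduce this to
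$$n+\frac{\sigma_i^2\log(2n)}{\Delta_i}$$
and prove that both terms are necessary.

Our algorithm, ChainLBINFV, applies to every finite action set. The noise in the loss of $k$ plays of an arm is a random walk in $k$, and a regularizer with $O(\log n)$ scales can control all its values together. Table 1 summarizes the results. Our lower bound also shows that the guarantees stated for GenLBINFV need a correction, which we explain in Section 2.5.

**Table 1.** Orders of regret for linear losses. The stochastic column gives the coefficient of $\log T$. The last column gives the factor on $\sum_i\sigma_i^2/\Delta_i$ when allocating $n\ge2$ units. Here $Z=\min\{L^*,MT-L^*\}$, and the other notation is defined in Section 2.

| Reference | Stochastic | Adversarial | Allocation |
|---|---|---|---|
| LBINFV on slots (Tsuchiya et al., 2023) | $N+M\sum_i\sum_{j>a_i^*}\sigma_i^2/\Delta_{ij}$ | $\sqrt{NZ\log T}$ | $n\log n$ |
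| GenLBINFV, as stated (Nakamura et al., 2025) | $N+\lambda_{\mathcal A}\sum_{i\in J^*}\sigma_i^2/\Delta_i$ | $\sqrt{\sum_in_i^2\,Z\log T}$ | $n$ |
| **ChainLBINFV** | $N+g\sum_{i\in U^*}\sigma_i^2\log(2n_i)/\Delta_i$ | $\sqrt{NZ\log T}$ | $\log n$ (optimal) |

## 2 Preliminaries

This section defines the problem and its regimes, describes applications and earlier work, and states the lower bound.

### 2.1 Multi-Play Combinatorial Semi-Bandit Problem

Let $\mathcal A\subset\mathbb Z_{\ge0}^d$ be finite with $|\mathcal A|\ge2$, and put
$$n_i=\max_{a\in\mathcal A}a_i\ge1,\qquad N=\sum_in_i,\qquad M=\max_{a\in\mathcal A}\|a\|_1 .$$
A *slot* is a pair $(i,j)$ with $j\in[n_i]$. We write $z_{ij}(a)=\mathbf 1[a_i\ge j]$.

In round $t$, the environment sets a loss $L_{ij}(t)\in[0,1]$ for every slot. The player then draws $a(t)\in\mathcal A$, observes $L_{ij}(t)$ for $j\le a_i(t)$, and pays the sum of these losses. The regret and the optimal cumulative loss are
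$$R_T=\max_{a\in\mathcal A}\mathbb E\sum_{t=1}^T\langle L(t),z(a(t))-z(a)\rangle,\qquad L^*=\min_{a\in\mathcal A}\mathbb E\sum_{t=1}^T\langle L(t),z(a)\rangle .$$

We set $\tau=4+\log(NT)$, which is $O(\log T)$ for $T\ge\max\{N,2\}$. The symbol $\lesssim$ hides only absolute constants.

### 2.2 Considered Regimes

We use the three regimes of Nakamura et al. (2025).

In the *stochastic regime*, all losses are independent, and $L_{ij}(t)$ has a law $\mathcal D_i$ with mean $\ell_i$ and variance $\sigma_i^2$. Let $a^*$ minimize $\langle\ell,a\rangle$. For gap-dependent bounds we assume that $a^*$ is unique. Define $\Delta(a)=\langle\ell,a-a^*\rangle$ and
$$\Delta_i=\min_{a:\,a_i\ne a_i^*}\Delta(a),\qquad \Delta_{ij}=\min_{a:\,a_i\ge j}\Delta(a),\qquad \Delta_{\min}=\min_{a\ne a^*}\Delta(a),$$
with $\min\emptyset=\infty$. Let $J^*=\{i:a_i^*=0\}$ and $U^*=\{i:a_i^*<n_i\}$. These sets coincide when every $a_i^*$ is $0$ or $n_i$. The bound for GenLBINFV uses $\lambda_{\mathcal A}=\min\{M,\sum_{i\in J^*}n_i\}$.

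In the *adversarial regime*, each $L_{ij}(t)$ may be random and may depend arbitrarily on earlier rounds.

In the *stochastic regime with adversarial corruptions*, an array $L'(t)$ is drawn as in the stochastic regime. An adversary changes it to $L(t)$ before $a(t)$ is drawn. The corruption level is $C=\mathbb E\sum_t\|L(t)-L'(t)\|_\infty$. The action $a^*$ and the gaps refer to the uncorrupted laws.

### 2.3 Typical Applications of MP-CSB

The *exchange constant* $g$ is the least number with the following property. For all $a,a'\in\mathcal A$, the difference $a'-a$ is a sum of vectors $v$ with $a+v\in\mathcal A$ and $\|v\|_1\le g$. We always have $g\le2M$. Decomposing $a-a^*=\sum_rv^r$ in this way gives
$$\Delta(a)=\sum_r\Delta(a^*+v^r)\ge\frac1g\sum_r\sum_i\Delta_i|v_i^r|\ge\frac1g\sum_i\Delta_i|a_i-a_i^*|.\tag{1}$$

In the standard applications, $g$ stays bounded as the number of plays grows.

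**The Optimal Transport Problem.** The difference of two transport plans is a sign-compatible sum of unit flows on simple cycles. Adding one of these flows to the first plan preserves feasibility. Hence $g\le2\min\{N_{\rm sup},N_{\rm dem}\}$ for $N_{\rm sup}$ suppliers and $N_{\rm dem}$ demanders. In contrast, $M$ is the total number of trucks.

**The Knapsack Problem.** Let $B$ be an integer matrix with $r$ rows and entries at most $w$ in absolute value. Every integer vector in its kernel is a sign-compatible sum of integer kernel vectors of $\ell_1$-norm at most $(2rw+1)^r$ (Eisenbrand et al., 2018). Thus $g\le(2rw+1)^r$ for $\mathcal A=\{a\in\mathbb Z^d:Ba=b,\ 0\le a\le u\}$, for all $b$ and $u$. With a slack variable, a knapsack with integer weights at most $w$ has $g\le2w+1$ at every capacity.

### 2.4 Related Works

The closest works are Nakamura et al. (2025) and Tsuchiya et al. (2023). Running the LBINFV algorithm of the latter on the binary vectors $z(a)$ gives the first row of Table 1. This already gives adversarial bounds of the same order as ours. Our contribution is to keep them while obtaining the optimal dependence on the number of plays in the stochastic regime. Recent BOBW results on perturbation methods (Chen et al., 2026; Chen and Honda, 2026) and baseline protection (Hu et al., 2026) concern binary actions and do not address this dependence.

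We borrow several tools.

- The hybrid slot regularizer and its stability estimate come from Ito et al. (2022) and Tsuchiya et al. (2023), who build on Wei and Luo (2018), Zimmert et al. (2019) and Ito (2021).
- The self-bounding argument follows Zimmert and Seldin (2021).
- Increasing the regularization by the realized stability is the idea of AdaHedge (de Rooij et al., 2014).
- Chaining with one-sided feedback was used by Cesa-Bianchi et al. (2017) for worst-case nonparametric regret. Shifted dyadic grids are a standard device in harmonic analysis.

The new ingredients are a multiscale regularizer made of logarithms of Tsallis entropies, and its stability bound in Lemma B.3. Taking the logarithm has an effect similar to stability-penalty matching (Ito et al., 2024).

### 2.5 Discussion on the Optimality

Consider allocating $n$ units in packages of size $m$, where $m$ divides $n$, on top of a fixed vector $b\in\mathbb Z^d_{\ge0}$:
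$$\mathcal A=b+\Big\{a\in(m\mathbb Z_{\ge0})^d:\sum_ia_i=n\Big\},\qquad d\ge2.\tag{2}$$
Here $g=2m$. If arm 1 is best, then $\Delta_i=m(\ell_i-\ell_1)$ for $i\ge2$.

**Theorem 2.1.** *Let $\theta\in(0,1)$. Suppose an algorithm for (2) has regret $O(T^\theta)$ in the adversarial regime. For all laws $\mathcal D_1,\dots,\mathcal D_d$ on $[0,1]$ with $1/4\le\ell_1<\min_{i\ge2}\ell_i$, its stochastic regret satisfies*
$$\liminf_{T\to\infty}\frac{R_T}{\log T}\gtrsim(1-\theta)\Big(dn+g\sum_{i\ge2}\frac{\sigma_i^2\log(2n/m)}{\Delta_i}\Big).$$

For $b=0$ and $m\le\sqrt n$, this matches Theorem 3.1 up to an absolute constant on every such instance (take, say, $\theta=2/3$).

The theorem also explains why we sum over $U^*$ rather than $J^*$. For $\mathcal A=\{(2,1),(1,2)\}$ we have $J^*=\emptyset$. The detailed stochastic bound in the appendix of Nakamura et al. (2025) then has a coefficient of $\log T$ that is independent of the gap. By Theorem 2.1, this coefficient must be $\Omega(\sigma_2^2/\Delta_2)$. So their Theorems 4.1 and 4.2 cannot both hold as stated. In particular, their self-bounding step charges $n_i-a_i(t)$ to the regret for arms used by $a^*$, although this quantity does not vanish at $a^*$ when $a_i^*<n_i$. Our proofs do not rely on those theorems.

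## 3 Chained LBINFV Algorithm

**Technical Assumptions.** As for GenLBINFV, the loss is additive and $T$ is known. Slots used by every action cancel in the regret. We delete them, along with arms that have no slots left. This can only decrease our upper bounds. Thus the set $\mathcal K_i=\{a_i:a\in\mathcal A\}$ contains both $0$ and $n_i\ge1$.

**Algorithm.** We run optimistic follow-the-regularized-leader on $\mathcal X=\operatorname{conv}\{z(a):a\in\mathcal A\}$. A point $x\in\mathcal X$ determines a law $p_i$ on $\mathcal K_i$ through its tail probabilities $x_{ij}=p_i([j,n_i])$. We use the same correspondence between $p'$ and $x'$, and write $D_f$ for the Bregman divergence of $f$.

For $h\ge0$ and $o\in\{0,1\}$, define the grid $G_{h,o}=2^h\mathbb Z+o\lfloor2^{h-1}\rfloor$. A set of cut points partitions $\mathbb Z$ into *cells* $[u,u')$, where $u<u'$ are consecutive cuts. Let $\mathfrak P_h$ be the list of the four partitions with cut sets $G_{h,o}\cup G_{h+1,o'}$. For a partition $\mathcal P$, put
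$$S_{\mathcal P}(p)=\frac1T-1+\sum_{I\in\mathcal P}p(I)^{3/5}.$$
With $H_i=\lfloor\log_2n_i\rfloor+1$, the multiscale regularizer of arm $i$ is
$$\Phi_i(p)=\sum_{h=0}^{H_i-1}w_{ih}\sum_{\mathcal P\in\mathfrak P_h}\log\frac{2n_i}{S_{\mathcal P}(p)},\qquad w_{ih}=\frac1{H_i}+\Big(\frac{2^h}{n_i}\Big)^{1/10}.$$
Each $S_{\mathcal P}$ is concave with values in $[1/T,2n_i]$, and $\sum_hw_{ih}\le16$. So $\Phi_i$ is convex and $0\le\Phi_i\le64\tau$.

The slot regularizer is
$$\varphi(u)=-\log u+\tau\big(1+(1-u)\log(1-u)\big)\ge0.$$
We keep weights $\beta_{ij}(t)$, starting at $\beta_{ij}(1)=8$, and write $\beta_i(t)=\sum_j\beta_{ij}(t)$. The full regularizer is $\psi_t=\sum_i\psi_{i,t}$, where
$$\psi_{i,t}(p_i)=\beta_i(t)\Phi_i(p_i)+\sum_{j=1}^{n_i}\Big(\beta_{ij}(t)+\frac{\beta_i(t)}{n_i}\Big)\varphi(x_{ij}).$$

The prediction $q_{ij}(t)$ is a weighted average of $T+2$ experts. They are the constants $0,1/T,\dots,1$ and the last observed loss of the slot (initially $0$). An expert has weight $\exp(-E/2)$, where $E$ is its total squared error on the past observations of that slot.

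**Algorithm 1: ChainLBINFV.** For $t=1,\dots,T$:

1. Compute $x(t)=\arg\min_{x\in\mathcal X}\big\{\langle q(t)+\sum_{s<t}\hat\ell(s),x\rangle+\psi_t(x)\big\}$.
2. Play a random action $a(t)$ such that $z(t):=z(a(t))$ has mean $x(t)$.
3. Set $\xi_{ij}(t)=z_{ij}(t)(L_{ij}(t)-q_{ij}(t))/x_{ij}(t)$ and $\hat\ell(t)=q(t)+\xi(t)$.
4. With $p'$ ranging over laws on $\mathcal K_i$, compute
$$\delta_i(t)=\sup_{p'}\big\{\langle\xi_i(t),x_i(t)-x'\rangle-D_{\psi_{i,t}}(p',p_i(t))\big\},$$
$$\alpha_{ij}(t)=z_{ij}(t)\big(L_{ij}(t)-q_{ij}(t)\big)^2\min\Big\{1,\frac{1-x_{ij}(t)}{\tau x_{ij}(t)^2}\Big\}.$$
5. With the convention $0/0=0$, update
$$\beta_{ij}(t+1)=\beta_{ij}(t)+\frac{\delta_i(t)}{\tau}\cdot\frac{\alpha_{ij}(t)/\beta_{ij}(t)}{\sum_k\alpha_{ik}(t)/\beta_{ik}(t)}.$$

The algorithm does not need $g$, the gaps, the variances or $C$.

**Computational complexity.** Each round solves convex programs in at most $N$ variables and decomposes a point of $\mathcal X$ into actions. We assume exact solutions and do not claim polynomial running time.

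Some computational cost is inherent in this adversarial model. In optimal transport, give loss 1 to the first slot of each edge and loss 0 to the others. The loss of a plan is then its number of used edges. Minimizing it contains 3-Partition, which is strongly NP-hard. Regret $\mathrm{poly}(N)T^\theta$ with $\theta<1$ and total time $\mathrm{poly}(N,T)$ would therefore imply $\mathrm{NP}=\mathrm{RP}$.

**Regret Analysis.** Our main result is for the stochastic regime.

**Theorem 3.1.** *In the stochastic regime, ChainLBINFV satisfies*
$$R_T\lesssim\Big(N+g\sum_{i\in U^*}\frac{\sigma_i^2\log(2n_i)}{\Delta_i}\Big)\tau+\frac{M\sqrt\tau}{\Delta_{\min}}\sum_{i\notin U^*}n_i\sigma_i^2 .$$
*The last term can be dropped if the first sum is taken over all arms. Without any assumption on the gaps,*
$$R_T\lesssim N\tau+\sqrt{MT\tau\textstyle\sum_i\sigma_i^2\log(2n_i)}.$$

For the adversarial regime, define
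$$Q_{ij}=\mathbb E\min_{u\in[0,1]}\sum_t(L_{ij}(t)-u)^2,\qquad V_{ij}=\mathbb E\sum_{t<T}|L_{ij}(t+1)-L_{ij}(t)|.$$

**Theorem 3.2.** *In the adversarial regime, ChainLBINFV satisfies*
$$R_T\lesssim N\tau+\min\Big\{\sqrt{N\tau L^*},\ \sqrt{N\tau(MT-L^*)},\ \sum_{i,j}\sqrt{\tau\min\{Q_{ij},V_{ij}\}}\Big\}.$$

Suppose the slots of each arm share one loss in every round. Then the last entry is at most $\sqrt{\tau(\sum_in_i^2)\min\{\sum_iQ_{i1},\sum_iV_{i1}\}}$, which is the form stated for GenLBINFV.

**Regret Upper Bound of the Intermediate Regime.** The next theorem covers corruptions and allows any division of the gaps among the arms.

**Theorem 3.3.** *Let $U\subseteq[d]$, and let positive numbers $\gamma_i,\gamma_{ij}$ satisfy*
$$\Delta(a)\ge\sum_{i\in U}\gamma_i|a_i-a_i^*|+\sum_{i\notin U}\ \sum_{a_i^*<j\le a_i}\gamma_{ij}\qquad\text{for all }a\in\mathcal A.\tag{3}$$
*Define*
$$R=\Big(N+\sum_{i\in U}\frac{\sigma_i^2\log(2n_i)}{\gamma_i}+\sum_{i\notin U}\sum_{j>a_i^*}\frac{\sigma_i^2}{\gamma_{ij}}\Big)\tau+\frac{M\sqrt\tau}{\Delta_{\min}}\sum_{i\notin U}a_i^*\sigma_i^2 .$$
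*In the stochastic regime with adversarial corruptions, ChainLBINFV satisfies $R_T\lesssim R+\sqrt{CMR}$.*

By (1), we may take $\gamma_i=\Delta_i/g$ with $U=U^*$ or $U=[d]$. With $C=0$, these choices give the gap-dependent bounds of Theorem 3.1.

Taking $U=\emptyset$ and $\gamma_{ij}=\Delta_{ij}/M$ recovers the first row of Table 1 on every instance. That choice of $U$ cannot give the new rate. For allocation with $m=1$, it forces $\sum_j\gamma_{ij}\le n\Delta_i$ for each suboptimal arm, and hence $\sum_j1/\gamma_{ij}\ge n/\Delta_i$.

## 4 Conclusion

We gave a BOBW algorithm for MP-CSB whose gap-dependent term is logarithmic in the number of plays whenever the exchange constant is bounded. It retains data-dependent adversarial bounds and robustness to corruption. Its stochastic regret is asymptotically optimal up to an absolute constant on the allocation instances of Section 2.5. We do not claim instance optimality on every action set.

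## A Proof of Theorem 2.1

We use the change-of-measure method of Lai and Robbins (1985). The first $b_i$ slots of arm $i$ are always played, and we never modify their laws. We ignore them and number the remaining slots $1,\dots,n$.

Put $\mu_i=\ell_i-\ell_1$. Let $T_{ij}$ be the expected number of observations of slot $(i,j)$ in the given stochastic environment $\mathbb P$. Then
$$R_T=\sum_{i\ge2}\rho_i,\qquad \rho_i:=\mu_i\sum_{j=1}^nT_{ij}.$$

Let $\mathbb P'$ be a fixed environment whose loss arrays are i.i.d. across rounds and in which $a^*$ is strictly suboptimal. Let $\mathcal E$ be the event that $a^*$ is played at most $T/2$ times. The regret guarantee applies to both environments, so $\mathbb P(\mathcal E)+\mathbb P'(\mathcal E^c)=O(T^{\theta-1})$. The Bretagnolle–Huber inequality bounds this sum below by $\frac12\exp(-\mathrm{KL})$, where $\mathrm{KL}=\mathrm{KL}(\mathbb P\|\mathbb P')$ is taken over observed histories. Thus
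$$\mathrm{KL}\ge(1-\theta)\log T-O(1).\tag{4}$$
We fix $i\ge2$ and apply (4) to two kinds of alternatives.

**The additive term.** Let $j_0=\lfloor n/16\rfloor$ and $\eta=8\mu_i/(7\ell_i)$. Since $\ell_1\ge1/4$, we have $\eta\le6/7$. In each round, with probability $\eta$, let $\mathbb P'$ replace all losses of arm $i$ in slots $j>j_0$ by zero.

Allocating all $n$ units to arm $i$ now has mean loss at most $n\ell_i(1-15\eta/16)<n\ell_1$. So $a^*$ is suboptimal under $\mathbb P'$. A round contributes to KL only if slot $(i,j_0+1)$ is observed, and it then contributes at most $-\log(1-\eta)\le7\eta\le32\mu_i$. Since $T_{ij}$ is nonincreasing in $j$, (4) gives
$$\rho_i\ge\mu_i(j_0+1)T_{i,j_0+1}\ge\frac n{512}(1-\theta)\log T-O(1).\tag{5}$$

**The variance term.** Suppose $\sigma_i^2\ge8\mu_i$, and put $\eta=4\mu_i/\sigma_i^2\le1/2$. Let $\mathcal D_i'$ have density $1-\eta(y-\ell_i)$ with respect to $\mathcal D_i$. Its mean is $\ell_i-4\mu_i$. Since $s-\log(1+s)\le s^2$ for $s\ge-1/2$,
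$$\mathrm{KL}(\mathcal D_i\|\mathcal D_i')\le\eta^2\sigma_i^2=16\mu_i^2/\sigma_i^2 .$$

Consider the disjoint blocks $B_0=(0,m]$ and $B_s=(2^{s-1}m,2^sm]$ for $s\ge1$ with $2^sm\le n$. There are at least $\frac12\log(2n/m)$ of them. For one block $B_s$, let $\mathbb P'$ draw the slots of arm $i$ in $B_s$ from $\mathcal D_i'$. Moving $2^sm$ units from arm 1 to arm $i$ changes the mean loss by $2^sm\mu_i-4\mu_i|B_s|<0$. By (4) and the chain rule,
$$\mu_i\sum_{j\in B_s}T_{ij}\ge\frac{\sigma_i^2}{16\mu_i}(1-\theta)\log T-O(1).$$
Summing over the blocks gives
$$\liminf_{T\to\infty}\frac{\rho_i}{\log T}\gtrsim(1-\theta)\frac{\sigma_i^2\log(2n/m)}{\mu_i}.\tag{6}$$

If $\sigma_i^2<8\mu_i$, then (6) follows from (5), because $\log(2n)\le n$. To finish, average (5) and (6), sum over $i\ge2$, and use $1/\mu_i=g/(2\Delta_i)$. ∎

## B Proof of Theorems in Section 3

### B.1 Preparatory Lemmas

Write $D_{\log}(u',u)=u'/u-1-\log(u'/u)$ for the Bregman divergence of $-\log$.

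**Lemma B.1.** *Let $u\in(0,1)$ and $b\ge8$. If $|r|\le2$, then*
$$\sup_{u'>0}\Big\{\frac ru(u-u')-bD_{\log}(u',u)\Big\}\le\frac{r^2}b .$$
*If $|r|\le1$, then*
$$\sup_{0<u'\le1}\Big\{\frac ru(u-u')-bD_\varphi(u',u)\Big\}\le\frac{r^2}b\min\Big\{1,\frac{1-u}{\tau u^2}\Big\}.$$

*Proof.* The first supremum is attained at $u'=ub/(b+r)$. It equals $r-b\log(1+r/b)\le r^2/b$.

Since $D_\varphi\ge D_{\log}$, it remains to treat the case $1-u<\tau u^2$. As $\tau\ge4$, this case forces $u\ge1/\tau$. Keep only the entropy part of $\varphi$, and put $s=r/(ub\tau)\in[-1,1]$. Maximizing over all $u'\le1$ gives $1-u'=(1-u)e^s$. The value is $b\tau(1-u)(e^s-1-s)\le b\tau(1-u)s^2$, as required. ∎

**Lemma B.2.** *Let $p$ have support $\mathcal K_i$, and let $p'$ be a law on $\mathcal K_i$. For every partition $\mathcal P$,*
$$D_{-\log S_{\mathcal P}}(p',p)\ge\frac1{10S_{\mathcal P}(p)}\sum_{I\in\mathcal P:\,p(I)>0}p(I)^{-2/5}\frac{(p'(I)-p(I))^2}{p(I)+p'(I)}.$$

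*Proof.* Write $S=S_{\mathcal P}$. The inequality $-\log v\ge1-v$ gives $D_{-\log S}(p',p)\ge D_{-S}(p',p)/S(p)$. The divergence $D_{-S}$ is a sum over cells. By homogeneity, it suffices to show
$$1+\tfrac35(v-1)-v^{3/5}\ge\frac{(v-1)^2}{10(1+v)}\qquad(v\ge0).$$
Both sides and their first derivatives vanish at $v=1$. Their second derivatives are $\frac6{25}v^{-7/5}$ and $\frac45(1+v)^{-3}$. The first is larger, since $(1+v)^3\ge(4v)^{7/5}$. ∎

### B.2 The Chaining Lemma

In this subsection we fix one arm and drop the index $i$.

**Lemma B.3.** *Let $p$ have support $\mathcal K$, and let $A\sim p$. Let $\epsilon_1,\dots,\epsilon_n\in[-1,1]$ have mean zero and variance at most $\sigma^2$, and be independent of each other and of $A$. Put $\xi_j=\mathbf 1[A\ge j]\epsilon_j/x_j$. For all $\beta\ge n$ and $k^*\in\mathcal K$,*
$$\mathbb E\sup_{p'}\Big\{\langle\xi,x-x'\rangle-\beta D_\Phi(p',p)-8\sum_jD_{\log}(x_j',x_j)\Big\}\lesssim\frac{H\sigma^2}\beta\Big(\mathbb E|A-k^*|+\frac nT\Big).$$

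*Proof.* Let $c\in\mathcal K$ be a median of $A$. Then $\mathbb E|A-c|\le\mathbb E|A-k^*|$, and $x_j\ge1/2$ for $j\le c$.

**Step 1: choosing the partitions.** Put $G_0=\mathbb Z$. For $h\ge1$, the grids $G_{h,0}$ and $G_{h,1}$ are at distance $2^{h-1}$ from each other. So one of them, denoted $G_h$, is at distance at least $2^{h-2}$ from $c$.

For $h<H$, let $\mathcal P_h\in\mathfrak P_h$ have cut set $G_h\cup G_{h+1}$. Its cells have length at least $2^{h-1}$. Let $\mathcal I_h$ be the set of its cells that meet $\mathcal K$ and do not contain $c$. We regard cells from different levels as distinct. Since $2^h\le n$, we have $|\mathcal I_h|\le3n/2^h$.

If $I$ is the $r$-th cell to the left or right of the cell containing $c$, write $\operatorname{rk}(I)=r$. Then
$$|k-c|\ge2^{h-2}\operatorname{rk}(I)\qquad\text{for all }k\in I.\tag{7}$$

**Step 2: decomposing the noise.** For an integer $k$, take its cell in the partition cut by $G_h$ alone. Widen this cell by $2^h-1$ on each side, and call the result $\Gamma_h(k)$. This interval contains every integer within $2^h-1$ of $k$, and none farther than $2^{h+1}-2$. Hence
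$$\{k\}=\Gamma_0(k)\subseteq\Gamma_1(k)\subseteq\cdots,$$
and $c\in\Gamma_H(k)$ for $k\in[0,n]$.

Let $v_h(k)$ be the point of $\Gamma_h(k)$ nearest to $c$. As $h$ grows, it moves monotonically from $k$ to $c$. Define the block
$$B_h(k)=\big\{j:\min\{v_h(k),v_{h+1}(k)\}<j\le\max\{v_h(k),v_{h+1}(k)\}\big\}.$$
For $k\in[0,n]$, the blocks $B_0(k),\dots,B_{H-1}(k)$ partition $(\min\{k,c\},\max\{k,c\}]$, and $|B_h(k)|\le2^{h+2}$.

The block $B_h(k)$ depends only on the cell $I\in\mathcal P_h$ containing $k$, so we denote it by $B_I$. It is empty if $c\in I$. Since $p$ and $p'$ both have total mass one,
$$\langle\xi,x-x'\rangle=\sum_k(p(k)-p'(k))\Big(\sum_{j\le k}\xi_j-\sum_{j\le c}\xi_j\Big)\le\sum_{h<H}\sum_{I\in\mathcal I_h}|p'(I)-p(I)|\,\Big|\sum_{j\in B_I}\xi_j\Big|.\tag{8}$$

Put $y_I=\mathbb P(A\ge\min I)$ for cells to the right of $c$, and $y_I=1/2$ for cells to the left. In both cases,
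$$p(I)\le y_I\le x_j\qquad\text{for all }j\in B_I .$$

**Step 3: removing large moves.** Say that $j\in B_I$ *overflows* for $I$ if $p'(I)>2x_j$. This is possible only for right cells. Since $x_j$ is nonincreasing, the slots that do not overflow form an initial segment $B_I^0$ of $B_I$.

An overflowing pair $(I,j)$ has $p'(I)>p(I)$, so it contributes at most $p'(I)/x_j$ to (8). Fix $j$. The right cells with $j\in B_I$, over all levels, lie in $[j,\infty)$. They are disjoint, because the blocks of any one $k$ are disjoint. Their total $p'$-mass is therefore at most $x_j'$. So all overflowing pairs together contribute at most
$$\sum_{j:\,x_j'>2x_j}\frac{x_j'}{x_j}\le8\sum_jD_{\log}(x_j',x_j),\tag{9}$$
where we used $u\le8(u-1-\log u)$ for $u\ge2$.

To handle the other slots, put $\zeta_j=\sqrt{x_j}\,\xi_j$. Let $W_I$ be the largest absolute sum of the $\zeta_j$ over a subinterval of $B_I$. It does not depend on $p'$. Given $A$, the $\zeta_j$ are independent and centered, and $\mathbb E\zeta_j^2\le\sigma^2$. Doob's $L^2$ inequality gives
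$$\mathbb EW_I^2\le16|B_I|\sigma^2\le2^{h+6}\sigma^2.\tag{10}$$

The weights $x_j^{-1/2}$ are positive and nondecreasing. By Abel summation, $|\sum_{j\in B_I^0}\xi_j|\le W_I/\sqrt{x_{j_1}}$, where $j_1$ is the last slot of $B_I^0$ if this set is nonempty. We also have $|\xi_j|\le1/y_I$. Therefore
$$\Big|\sum_{j\in B_I^0}\xi_j\Big|\le\min\Big\{\frac{W_I}{\sqrt{\max\{y_I,p'(I)/2\}}},\ \frac{2^{h+2}}{y_I}\Big\}.\tag{11}$$

**Step 4: bounding one cell.** Define
$$s_h=\frac1T+\sum_{I\in\mathcal I_h}p(I)^{3/5},\qquad\kappa_h=\frac{\beta w_h}{10s_h},\qquad\lambda_h=\frac{2^{h+3}}{\kappa_h}.$$
Note that $s_h\ge S_{\mathcal P_h}(p)$. By (8), (9) and Lemma B.2, the expression inside the supremum is at most $\sum_h\sum_{I\in\mathcal I_h}F_I$. Here, with $u=p(I)$ and $v=p'(I)$,
$$F_I=|v-u|\,\Big|\sum_{j\in B_I^0}\xi_j\Big|-\kappa_hu^{-2/5}\frac{(v-u)^2}{u+v}.$$
The first bound in (11) and the AM–GM inequality give
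$$F_I\le\frac{W_I^2u^{2/5}(u+v)}{4\kappa_h\max\{y_I,v/2\}}.$$
Since $u\le y_I$, this is always at most $W_I^2u^{2/5}/\kappa_h$. If $v\le3u$, it is at most $W_I^2u^{7/5}/(\kappa_hy_I)$.

Call $I$ *safe* if $y_I\ge\lambda_hu^{2/5}$. If $I$ is safe and $v>3u$, the second bound in (11) gives
$$F_I\le(v-u)\Big(\frac{2^{h+2}}{y_I}-\frac{\kappa_hu^{-2/5}}2\Big)\le0 .$$
Thus, for every $p'$,
$$F_I\le\frac{W_I^2\,\omega_I}{\kappa_h},\qquad\omega_I=\begin{cases}p(I)^{7/5}/y_I&\text{if $I$ is safe},\\ p(I)^{2/5}&\text{otherwise}.\end{cases}\tag{12}$$
The weights $\omega_I$ are deterministic.

**Step 5: summing over one level.** We claim that $\sum_{I\in\mathcal I_h}\omega_I\lesssim s_h^{2/3}$.

Let $\bar y=\sum_{I\in\mathcal I_h}p(I)$. By subadditivity, $\bar y^{3/5}\le s_h$. For right cells, the intervals $(y_I-p(I),y_I]$ are disjoint subsets of $(0,\bar y]$. For left cells, $y_I=1/2$. Hence
$$\sum_{I\text{ safe}}\omega_I\le\sum_{I\in\mathcal I_h}p(I)y_I^{-3/5}\le\int_0^{\bar y}y^{-3/5}\,dy+2\bar y\lesssim\bar y^{2/5}\le s_h^{2/3}.$$

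An unsafe cell has $y_I<\lambda_hy_I^{2/5}$, that is, $y_I<\lambda_h^{5/3}$. The total mass of the unsafe right cells is at most $y_I$ for the leftmost of them. If a left cell $I$ is unsafe, then all left cells together have mass at most $1/2=y_I$. So the unsafe cells have total mass at most $2\lambda_h^{5/3}$.

From $\beta\ge n$ and $w_h\ge(2^h/n)^{1/10}$ we get $\lambda_h\le80s_h(2^h/n)^{9/10}$. Hölder's inequality now gives
$$\sum_{I\text{ unsafe}}p(I)^{2/5}\le|\mathcal I_h|^{3/5}\big(2\lambda_h^{5/3}\big)^{2/5}\lesssim\Big(\frac n{2^h}\Big)^{3/5}s_h^{2/3}\Big(\frac{2^h}n\Big)^{3/5}=s_h^{2/3}.$$
This proves the claim. By (10), (12) and $w_h\ge1/H$, the expected supremum is at most an absolute constant times
$$\frac{H\sigma^2}\beta\sum_{h<H}2^hs_h^{5/3}.\tag{13}$$

**Step 6: summing over the levels.** At most two cells of a level have any given rank. By Hölder's inequality,
$$\sum_{I\in\mathcal I_h}p(I)^{3/5}\le\Big(\sum_{I\in\mathcal I_h}p(I)\operatorname{rk}(I)^{3/4}\Big)^{3/5}\Big(2\sum_{r\ge1}r^{-9/8}\Big)^{2/5}.$$
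The last series converges. With $Y=|A-c|$, inequality (7) gives
$$s_h^{5/3}\lesssim\frac1T+\mathbb E\Big[(Y/2^h)^{3/4}\,\mathbf 1[2^h\le4Y]\Big].$$
Consequently,
$$\sum_{h<H}2^hs_h^{5/3}\lesssim\frac nT+\mathbb E\Big[Y^{3/4}\sum_{h:\,2^h\le4Y}2^{h/4}\Big]\lesssim\frac nT+\mathbb EY .$$
Substituting this into (13) completes the proof. ∎

### B.3 Common Analysis

We first check that $p_i(t)$ has full support on $\mathcal K_i$. Suppose it does not. Move $x(t)$ a fraction $\eta$ toward the average of all $z(a)$. By convexity, each term of the objective increases by at most $O(\eta)$. For the partition into singletons, $-\log S_{\mathcal P}(p_i)$ decreases by order $\eta^{3/5}$. For small $\eta$, this contradicts optimality. Hence $0<x_{ij}(t)<1$, and all divergences at $x(t)$ are well defined.

**Lemma B.4.** *In every regime, $R_T\le M+69\tau\sum_i\mathbb E\beta_i(T+1)$.*

*Proof.* Let $\Psi_t=\min_{x\in\mathcal X}\{\langle\sum_{s\le t}\hat\ell(s),x\rangle+\psi_t(x)\}$, with $\psi_0=0$. Since $\delta_i(t)\ge0$, we have $\psi_t\ge\psi_{t-1}$. First-order optimality of $x(t)$ gives, for all $x\in\mathcal X$,
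$$\Big\langle q(t)+\sum_{s<t}\hat\ell(s),x\Big\rangle+\psi_t(x)\ge\Psi_{t-1}+\langle q(t),x(t)\rangle+D_{\psi_t}(x,x(t)).$$
Adding $\langle\xi(t),x\rangle$ and minimizing over $x$ yields
$$\Psi_t\ge\Psi_{t-1}+\langle\hat\ell(t),x(t)\rangle-\sum_i\delta_i(t).$$
So, for every $x\in\mathcal X$,
$$\sum_t\langle\hat\ell(t),x(t)-x\rangle\le\psi_T(x)+\sum_{t,i}\delta_i(t).\tag{14}$$

By Lemma B.1,
$$\delta_i(t)\le\sum_j\alpha_{ij}(t)/\beta_{ij}(t).\tag{15}$$
In particular, $\delta_i(t)=0$ whenever the denominator in the update is zero. Thus $\beta_i(t+1)=\beta_i(t)+\delta_i(t)/\tau$, and $\sum_t\delta_i(t)\le\tau\beta_i(T+1)$.

Fix $a\in\mathcal A$. For each arm $i$, choose an action $a^{(i)}$ with $a^{(i)}_i=n_i$. Take
$$x=\Big(1-\frac1T\Big)z(a)+\frac1{dT}\sum_iz(a^{(i)}).$$
All coordinates of $x$ are at least $1/(NT)$, so $\varphi(x_{ij})\le2\tau$ and $\psi_T(x)\le68\tau\sum_i\beta_i(T+1)$. Replacing $z(a)$ by $x$ increases the comparator's total loss by at most $M$. Given the past and $L(t)$, the estimator $\hat\ell(t)$ has mean $L(t)$. Taking expectations in (14) proves the lemma. ∎

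**Lemma B.5.** *For each arm $i$, both of the following hold:*
$$\tau\beta_i(T+1)\le8n_i\tau+\sum_j\sqrt{3\tau\textstyle\sum_t\alpha_{ij}(t)},\tag{16}$$
$$\tau\beta_i(T+1)\le8n_i\tau+\sqrt{3\tau\textstyle\sum_t\beta_i(t)\delta_i(t)}.\tag{17}$$

*Proof.* By (15), the increment of $\beta_{ij}$ in round $t$ is at most $\alpha_{ij}(t)/(\tau\beta_{ij}(t))\le\beta_{ij}(t)$. So no weight more than doubles in one round. Therefore
$$\beta_{ij}(t+1)^2-\beta_{ij}(t)^2\le\frac{3\alpha_{ij}(t)}\tau,\qquad\beta_i(t+1)^2-\beta_i(t)^2\le\frac{3\beta_i(t)\delta_i(t)}\tau .$$
Sum over $t$ and take square roots. ∎

We also need the accuracy of the predictions. The squared loss on $[0,1]$ is $1/2$-exp-concave. Hence the weighted average has total error at most $2\log(T+2)$ above that of each expert, on every sequence (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Rounding a constant to the grid costs at most 1 in total. The last-observation expert has total error at most 1 plus the path length. Since $2\log(T+2)+1\le2\tau$, for every $u\in[0,1]$,
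$$\sum_tz_{ij}(t)(L_{ij}(t)-q_{ij}(t))^2\le2\tau+\min\Big\{\sum_tz_{ij}(t)(L_{ij}(t)-u)^2,\ \sum_{t<T}|L_{ij}(t+1)-L_{ij}(t)|\Big\}.\tag{18}$$

### B.4 Proof for the Stochastic Regime, with or without Corruptions

We prove Theorems 3.3 and 3.1. Omitting the round index, write
$$\epsilon_{ij}=L'_{ij}-\ell_i,\qquad c_{ij}=L_{ij}-L'_{ij},\qquad r_{ij}=c_{ij}+\ell_i-q_{ij}.$$
Then $L_{ij}-q_{ij}=\epsilon_{ij}+r_{ij}$ and $|r_{ij}|\le2$. Given the past, $\epsilon(t)$ is centered and independent of $a(t)$. Define
$$E_i=\mathbb E\sum_{t,j}z_{ij}r_{ij}^2,\qquad P_{ij}=\mathbb E\sum_t|z_{ij}(t)-z_{ij}(a^*)|,\qquad P_i=\sum_jP_{ij}=\mathbb E\sum_t|a_i(t)-a_i^*|.$$

**Residual errors.** For one slot, dropping its indices,
$$(L-q)^2-(L-\ell)^2\ge\tfrac12(\ell-q)^2-2c^2+2(\ell-q)\epsilon .$$
Multiply by $z$, sum over rounds, and take expectations. The last term vanishes. By (18) with $u=\ell_i$,
$$\mathbb E\sum_tz(\ell-q)^2\le4\tau+4\,\mathbb E\sum_tzc^2 .$$
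Now use $r^2\le2c^2+2(\ell-q)^2$ and $\sum_{i,j}z_{ij}c_{ij}^2\le M\|c\|_\infty$. This gives $\sum_iE_i\le8N\tau+10MC$. By Cauchy–Schwarz,
$$\sum_i\sqrt{\tau n_iE_i}\lesssim N\tau+\sqrt{N\tau MC}.\tag{19}$$

**Arms in $U$.** Since $\beta_{ij}\ge8$ and $D_\varphi\ge D_{\log}$,
$$D_{\psi_{i,t}}(p',p_i)\ge\Big(\beta_iD_{\Phi_i}(p',p_i)+8\sum_jD_{\log}(x_j',x_{ij})\Big)+\frac{\beta_i}{n_i}\sum_jD_{\log}(x_j',x_{ij}).$$
Split $\xi_{ij}$ into $z_{ij}\epsilon_{ij}/x_{ij}$ and $z_{ij}r_{ij}/x_{ij}$. Conditionally on the past, apply Lemma B.3 to the first part, using the divergences in parentheses. Apply Lemma B.1 to the second part with $b=\beta_i/n_i\ge8$. Multiplying by $\beta_i(t)$ and summing over rounds gives
$$\mathbb E\sum_t\beta_i(t)\delta_i(t)\lesssim H_i\sigma_i^2(P_i+n_i)+n_iE_i .$$
By (17), Jensen's inequality and $H_i\le n_i$,
$$\tau\,\mathbb E\beta_i(T+1)\lesssim n_i\tau+\sqrt{\tau H_i\sigma_i^2P_i}+\sqrt{\tau n_iE_i}.\tag{20}$$

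**Arms outside $U$.** From the definition of $\alpha_{ij}$,
$$\mathbb E\alpha_{ij}\le2\sigma_i^2\,\mathbb E\min\Big\{x_{ij},\frac{1-x_{ij}}{\tau x_{ij}}\Big\}+2\,\mathbb E[z_{ij}r_{ij}^2].$$
For $j>a_i^*$, bound the minimum by $x_{ij}$. For $j\le a_i^*$, bound it by $2(1-x_{ij})/\sqrt\tau$. The latter bound follows from the first entry when $x_{ij}\le1/\sqrt\tau\le1/2$, and from the second entry otherwise. By (16), Jensen's inequality and Cauchy–Schwarz,
$$\tau\,\mathbb E\beta_i(T+1)\lesssim n_i\tau+\sum_{j>a_i^*}\sqrt{\tau\sigma_i^2P_{ij}}+\sum_{j\le a_i^*}\sqrt{\sqrt\tau\,\sigma_i^2P_{ij}}+\sqrt{\tau n_iE_i}.\tag{21}$$

**Self-bounding.** Let $\bar R=\mathbb E\sum_t\Delta(a(t))$. Condition (3) and $\|a^*\|_1\le M$ give
$$\sum_{i\in U}\gamma_iP_i+\sum_{i\notin U}\sum_{j>a_i^*}\gamma_{ij}P_{ij}\le\bar R,\qquad\sum_i\sum_{j\le a_i^*}P_{ij}\le\frac{M\bar R}{\Delta_{\min}}.$$
Insert (19)–(21) into Lemma B.4, and apply Cauchy–Schwarz with these two inequalities. Since $H_i\lesssim\log(2n_i)$ and $M\le N\tau\le R$,
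$$R_T\lesssim R+\sqrt{R\bar R}+\sqrt{RMC}.$$

Comparing with $a^*$ in the definition of regret shows that $\bar R\le R_T+2MC$. We may assume $R_T\ge0$. Then $R_T\lesssim R+\sqrt{RR_T}+\sqrt{RMC}$, and solving for $R_T$ proves Theorem 3.3.

The gap-dependent bounds of Theorem 3.1 follow from (1), as noted after Theorem 3.3. For the gap-free bound, use (20) for every arm, with $C=0$ and any optimal $a^*$. Then apply Lemma B.4, (19), Cauchy–Schwarz and $\sum_iP_i\le2MT$. ∎

### B.5 Proof for the Adversarial Regime

Let $Z_{ij}$ be the expectation of the left side of (18). Lemma B.4, (16) and Jensen's inequality give
$$R_T\lesssim N\tau+\sum_{i,j}\sqrt{\tau Z_{ij}}\le N\tau+\sqrt{N\tau\textstyle\sum_{i,j}Z_{ij}}.\tag{22}$$
Inequality (18) holds on every sample path and for every $u$. Hence $Z_{ij}\le2\tau+\min\{Q_{ij},V_{ij}\}$, which proves the third bound of Theorem 3.2.

For the other two bounds, assume $R_T\ge0$. The player's expected total loss is $L^*+R_T$. Taking $u=0$ in (18) and using $L^2\le L$ gives
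$$\sum_{i,j}Z_{ij}\le2N\tau+L^*+R_T .$$
Substituting this into (22) and solving for $R_T$ proves the first bound.

Taking $u=1$ and using $(1-L)^2\le1-L$ gives
$$\sum_{i,j}Z_{ij}\le2N\tau+MT-L^*-R_T\le2N\tau+MT-L^* .$$
Together with (22), this proves the second bound. ∎
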